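# A Sharp Threshold for the Weak Membership Problem for the Completely Positive Cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dickinson and Gijben proved, by a Turing reduction, that weak and strong membership of the completely positive cone are $\mathcal{NP}$-hard. We find the tolerance at which weak membership becomes hard. Consider matrices of order $n\ge2$ and trace one, with an efficiently computable tolerance $\delta=\delta(n)$ in the Frobenius norm. The problem is trivial if $1/\delta<(1+1/\sqrt2)n$. For each fixed $\varepsilon>0$, it is $\mathcal{NP}$-hard under many-one reductions if $1/\delta\ge(1+1/\sqrt2)n+n^\varepsilon$. When errors are allowed only outside the cone, we solve the problem for trace-one matrices in time $2^{O(\min\{n,\delta^{-2}\})}$. We also solve strong membership for matrices of rank $r$ in time $2^{O(r^3)}n^r$. Both bounds omit a factor polynomial in the input length. If 3SAT with $\ell$ clauses needs time $2^{\ell^{1-o(1)}}$, then neither the exponent $\min\{n,\delta^{-2}\}$ nor the exponent $r$ of $n$ can be replaced by a smaller power of itself.

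## 1 Introduction

A symmetric matrix $W$ is copositive if $x^{\mathsf T}Wx\ge0$ whenever $x\ge0$. A matrix is completely positive if it is a sum of matrices $xx^{\mathsf T}$ with $x\ge0$. These matrices form mutually dual closed convex cones $\mathcal C$ and $\mathcal C^*$, see Berman and Shaked-Monderer (2003) [2]. Many hard optimisation problems become linear over these cones, so it matters how accurately membership can be tested.

Murty and Kabadi (1987) [22] showed that testing copositivity is co-$\mathcal{NP}$-complete. Dickinson and Gijben (2014) [7] proved that weak and strong membership of $\mathcal C^*$ are $\mathcal{NP}$-hard, and Friedland and Lim (2016) [11] extended the underlying duality argument to all proper cones. These are Turing reductions through the ellipsoid method, and they guarantee only a tolerance of polynomial encoding length.

Finer results are known for related convex sets. Gharibian (2010) [12], using a reduction of Liu (2007) [19], obtained hardness at inverse polynomial tolerance for separable quantum states. Pitowsky (1991) [24] and Caprara et al. (2026) [5] gave many-one reductions for the correlation polytope and the correlation cone.

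Our main result, Theorem 5.4, locates the critical tolerance for $\mathcal C^*$, including its constant. A tolerance for a cone has meaning only relative to a scale, so we take the trace to be one. For $\delta=\theta/n$ with $\theta>0$ rational, weak membership is then $\mathcal{NP}$-hard under many-one reductions if $\theta<2-\sqrt2$, and trivial if $\theta>2-\sqrt2$. Hardness persists up to a relative distance $n^{-1+\varepsilon}$ from the threshold.

The proof has two ingredients. The first is a largest ball in $\mathcal C^*$ with centre of trace one. It is an analogue of the separable ball of Gurvits and Barnum (2002) [14]; inradii of cones are studied more broadly by Henrion and Seeger (2010) [15]. The second is a reduction whose gap survives the addition of this centre. For it we encode a formula so that the second moments of a random solution can be written down without knowing any solution. This use of secret sharing comes from zero-knowledge proofs, as in Dwork et al. (1992) [9]. Broadbent and Grilo (2022) [4] used the same principle to obtain a many-one reduction to a quantum marginal problem.

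Above the threshold the problem remains meaningful if completely positive matrices may never be rejected. We solve this one-sided problem in time $2^{O(\min\{n,\delta^{-2}\})}$ times a polynomial. For separable states, polynomial algorithms at constant Frobenius tolerance are due to Malavolta (2026) [20], Jeronimo, Wu and Xu (2026) [17], and Bernasconi and Malavolta (2026) [3]. We follow the scheme of [3], which combines spectral truncation, a net and a Frank–Wolfe iteration. Their bipartite net has size $2^{O(\delta^{-2}\log(1/\delta))}$. We adapt the scheme to quadratic forms on the orthant and remove the logarithm.

For strong membership we consider the rank $r$. Elbassioni and Nguyen (2014) [10] treated matrices of fixed cp-rank in polynomial time. We give an algorithm in which the exponent of $n$ is $r+O(1)$. For both of our algorithms we prove nearly matching lower bounds under Hypothesis 3.6, which is used nowhere else.

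Sections 2 and 3 contain notation and known tools. Section 4 derives the ball from an inequality for copositive matrices, and Section 5 proves the threshold. Sections 6 and 7 treat one-sided tolerances and low rank.

## 2 Notation

We write $\mathcal S^n$ for the real symmetric matrices of order $n$, with the trace inner product, the Frobenius norm $\|\cdot\|$ and the spectral norm $\|\cdot\|_2$. Vectors carry the Euclidean norm. The identity matrix, all-ones matrix, all-ones vector and unit vectors are $I$, $E$, $e$ and $e_i$. The matrix $X\oplus0$ is $X$ padded with zero rows and columns; such padding preserves both cones.

All inputs are rational, $L$ is the encoding length of the input under discussion, and all algorithms are deterministic. Throughout,
$$\tau:=1+\tfrac1{\sqrt2},\qquad\text{so that}\qquad 1/\tau=2-\sqrt2 .$$

## 3 Problems for Convex Sets

For a closed convex set $K$, let $\mathrm S(K,\delta)$ be the set of points at distance at most $\delta$ from $K$. Let $\mathrm S(K,-\delta)$ be the set of centres of closed balls of radius $\delta$ contained in $K$.

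**Definition 3.1.** The *strong membership problem* asks whether $Y\in K$. In the *weak membership problem* (WMEM) we are also given $\delta>0$, and must correctly assert one of

1. $Y\in\mathrm S(K,\delta)$,
2. $Y\notin\mathrm S(K,-\delta)$.

In the *one-sided problem* (OMEM), the second assertion is replaced by $Y\notin K$.

WMEM is the problem considered in [7, 13].

**Definition 3.2.** A *tolerance function* is a positive rational function $\delta(n)$ computable in time polynomial in $n$. We call WMEM or OMEM *$\mathcal{NP}$-hard under many-one reductions* if there is a polynomial time map from 3SAT formulas to instances with the following property: only assertion 1 is correct when the formula is satisfiable, and only assertion 2 is correct otherwise.

We need three known results. The first is the quasilinear PCP theorem of Dinur (2007) [8], combined with the occurrence reduction of Papadimitriou and Yannakakis (1991) [23].

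**Lemma 3.3.** *There are a rational $\gamma\in(0,1)$, an integer $\Delta$, and a polynomial time map taking a 3SAT formula $\psi$ with $\ell$ clauses to a 3SAT formula $\varphi$ with $m\le\ell^{1+o(1)}$ clauses, such that the following hold.*

1. *Each clause of $\varphi$ has three distinct variables, and each variable is in at most $\Delta$ clauses.*
2. *If $\psi$ is satisfiable then so is $\varphi$. Otherwise every assignment violates at least $\gamma m$ clauses of $\varphi$.*

The second is from Grötschel, Lovász and Schrijver (1988) [13, Section 4.4].

**Lemma 3.4.** *Let a convex body be given by a linear optimisation oracle, together with the rational radii of two balls centred at the origin, one contained in the body and one containing it. Then WMEM for this body can be solved in oracle-polynomial time.*

The third is a consequence of quantifier elimination.

**Lemma 3.5.** *Let $g$ be a rational polynomial of degree at most $8$ in $v$ variables, with encoding length $b$. If $g$ attains a positive minimum on $\mathbb R^v$, then this minimum is at least $2^{-b\,2^{O(v)}}$.*

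*Proof.* By Basu, Pollack and Roy (2006) [1, Theorem 14.16], the half-line $\{t\mid\exists z:\ g(z)\le t\}$ has a quantifier-free description by integer polynomials whose coefficients have $b\,2^{O(v)}$ bits. Its endpoint is a root of a nonzero polynomial in this description, and Cauchy's root bound applies. □

For lower bounds on running times we use the following assumption. It is weaker than the exponential time hypothesis, which we do not assume; compare the hypothesis SH of the MIT Hardness Group (2026) [21].

**Hypothesis 3.6.** For no $\varepsilon>0$ can 3SAT with $\ell$ clauses be decided in time $O(2^{\ell^{1-\varepsilon}})$.

## 4 The Copositive Cone

By duality and the Cauchy–Schwarz inequality,
$$Y\in\mathrm S(\mathcal C^*,-\delta)\iff\langle W,Y\rangle\ge\delta\|W\|\ \text{ for all }W\in\mathcal C,\tag{1}$$
$$\langle W,Y\rangle<-\delta\|W\|\ \text{ for some }W\in\mathcal C\implies Y\notin\mathrm S(\mathcal C^*,\delta).\tag{2}$$

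To use (1) we need to bound the norm of a copositive matrix by a linear function. We begin with a truncation argument going back to Hoffman and Pereira (1973) [16].

**Lemma 4.1.** *Let $W\in\mathcal C$, put $w_i=\sqrt{W_{ii}}$, and define $W'_{ij}=\min\{W_{ij},w_iw_j\}$. Then $W'\in\mathcal C$ and $|W'_{ij}|\le w_iw_j$ for all $i,j$.*

*Proof.* Copositivity of the principal submatrices of order two gives $W_{ij}\ge-w_iw_j$, and hence the bound on the entries.

For copositivity we may assume that all $w_i>0$, by considering $W+tI$ and letting $t\downarrow0$. It suffices to lower one symmetric pair of entries at a time. So suppose that $W'$ differs from $W$ only in that $W'_{ij}=W'_{ji}=w_iw_j$.

The vector $v=w_je_i-w_ie_j$ satisfies $v^{\mathsf T}W'v=0$. For $x\ge0$, the form of $W'$ is therefore affine on the bounded segment $(x+\mathbb Rv)\cap\mathbb R^n_+$. At each endpoint, coordinate $i$ or $j$ vanishes, so there the form agrees with that of $W$ and is nonnegative. Hence $x^{\mathsf T}W'x\ge0$. □

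**Lemma 4.2.** *Every $W\in\mathcal C$ satisfies $\|W\|\le\langle I+\frac1{\sqrt2}E,\,W\rangle$.*

*Proof.* Write $W=W'+N$ with $W'$ as in Lemma 4.1. Then $N$ is nonnegative with zero diagonal, and $\|W'\|^2\le\sum_{i,j}w_i^2w_j^2=(\operatorname{tr}W)^2$. Since $e^{\mathsf T}W'e\ge0$, we also have
$$\|N\|\le\sqrt2\sum_{i<j}N_{ij}=\tfrac1{\sqrt2}\langle E,N\rangle\le\tfrac1{\sqrt2}\langle E,W\rangle .$$
The triangle inequality completes the proof. □

**Theorem 4.3.** *Let $n\ge2$ and $\delta>0$. The least trace of a matrix of order $n$ in $\mathrm S(\mathcal C^*,-\delta)$ is $\tau n\delta$. It is attained at $\delta(I+\frac1{\sqrt2}E)$.*

*Proof.* This matrix has trace $\tau n\delta$, and it lies in $\mathrm S(\mathcal C^*,-\delta)$ by (1) and Lemma 4.2.

Conversely, let $Y\in\mathrm S(\mathcal C^*,-\delta)$ and $i\ne j$. Applying (1) to $(e_i-e_j)(e_i-e_j)^{\mathsf T}$ and to $e_ie_j^{\mathsf T}+e_je_i^{\mathsf T}$ gives
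$$Y_{ii}+Y_{jj}-2Y_{ij}\ge2\delta,\qquad 2Y_{ij}\ge\sqrt2\,\delta .$$
Thus $Y_{ii}+Y_{jj}\ge2\tau\delta$. Averaging over all pairs gives $\operatorname{tr}Y\ge\tau n\delta$. □

## 5 The Completely Positive Cone

Let $\varphi$ be a formula with $m$ clauses produced by Lemma 3.3. We first turn it into a system of equations over $\mathbb F_2$.

Replace each variable $y_i$ by three unknowns $s_{i,1},s_{i,2},s_{i,3}$, called its *shares*, with the interpretation $y_i=s_{i,1}+s_{i,2}+s_{i,3}$. A clause $c$ on the variables $y_{i_1},y_{i_2},y_{i_3}$ is satisfied exactly when $\prod_{h=1}^3(y_{i_h}+\nu_h)=0$, for suitable $\nu_h\in\mathbb F_2$. For $p\in\{1,2,3\}^3$ put $\mu_{c,p}=\prod_{h=1}^3(s_{i_h,p_h}+\nu_h)$. As $3\nu_h=\nu_h$, we have
$$\sum_p\mu_{c,p}=\prod_{h=1}^3(y_{i_h}+\nu_h).\tag{3}$$

For each clause we introduce a $27\times3$ table of new unknowns $t_{c,p,l}$, with the equations
$$\sum_{l=1}^3t_{c,p,l}=\mu_{c,p}\quad(\text{row }p),\qquad\sum_pt_{c,p,l}=0\quad(\text{column }l).$$
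There are $30m$ equations in all. By (3), the $30$ equations of a clause together imply that the clause is satisfied.

A *local solution* of an equation is an assignment to the unknowns occurring in it which satisfies it. A row equation has $2^5$ local solutions and a column equation has $2^{26}$. We index our matrices by the pairs $(f,a)$, where $f$ is an equation and $a$ is a local solution of $f$. The number of indices is
$$d=(27\cdot2^5+3\cdot2^{26})\,m .$$
Two indices *conflict* if they give different values to some unknown.

For equations $f,g$, possibly equal, let $N_{fg}$ be the number of assignments to the unknowns occurring in $f$ or $g$ which satisfy both. These common solutions can be parametrised as follows. For each clause $c$, select a column $l(c)$ whose equation is neither $f$ nor $g$. Call an unknown of $f$ or $g$ *free* unless it lies in a selected column. Each row equation in $\{f,g\}$ has exactly one unknown which is not free, and this unknown occurs in no other member of $\{f,g\}$. All unknowns of a column equation in $\{f,g\}$ are free. Therefore:

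> $(*)$ The common solutions of $f$ and $g$ correspond bijectively to the assignments of the free unknowns which satisfy the column equations in $\{f,g\}$.

In particular $N_{fg}$ is a power of two between $1$ and $2^{52}$. We define $X\in\mathcal S^d$ by
$$X_{(f,a),(g,b)}=\begin{cases}0&\text{if $(f,a)$ and $(g,b)$ conflict,}\\[2pt] \dfrac1{30m\,N_{fg}}&\text{otherwise.}\end{cases}$$
This matrix is computable in polynomial time and has trace one. The entries in each block $(f,g)$ sum to $1/(30m)$.

**Lemma 5.1.** *If $\varphi$ is satisfiable then $X\in\mathcal C^*$.*

*Proof.* Fix a satisfying assignment $y$. Independently for each $i$, choose the shares of $y_i$ uniformly subject to their sum being $y_i$. Given the shares, choose the table of each clause independently and uniformly among those satisfying its $30$ equations.

In such a table any two columns may be prescribed as arbitrary vectors of even weight. The row equations then determine the remaining column, which has even weight by (3). Hence, if one specified column is omitted from every table, the other columns are independent uniform vectors of even weight, and they are independent of the shares.

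Now fix $f,g$ and omit the columns $l(c)$. An equation contains at most one share of each variable, so the free unknowns include at most two shares of each variable. These shares are independent uniform bits. From a remaining column, the free unknowns include either the whole column, when its equation is $f$ or $g$, or at most two of its $27$ entries. In the latter case these entries are independent uniform bits too. By $(*)$, our random solution restricts to a uniformly distributed common solution of $f$ and $g$.

Let $x_{(f,a)}=1$ if the random solution restricts to $a$ on $f$, and $x_{(f,a)}=0$ otherwise. We have shown that $\mathbb E[xx^{\mathsf T}]=30m\,X$, and so $X\in\mathcal C^*$. □

**Lemma 5.2.** *There is an absolute rational constant $\eta\in(0,1)$ such that, if $\varphi$ is unsatisfiable, some $W\in\mathcal C$ satisfies $\|W\|_2\le1$ and $\langle W,X\rangle=-\eta$.*

*Proof.* For $x\in\mathbb R^d$ put $\sigma_f=\sum_ax_{(f,a)}$, and let $\bar\sigma$ be the mean of these $30m$ numbers. Define
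$$q_1(x)=\sum_f(\sigma_f-\bar\sigma)^2=\sum_f\sigma_f^2-\frac1{30m}\Big(\sum_f\sigma_f\Big)^2,\qquad q_2(x)=\sum x_{(f,a)}x_{(g,b)},$$
where the last sum runs over the ordered conflicting pairs. Let $Q$ be the symmetric matrix of $q=q_1+q_2$. The block sums and the zero entries of $X$ give $\langle Q,X\rangle=0$.

We claim that
$$q(x)\ge\tfrac{\gamma}{121}\|x\|^2\qquad\text{for all }x\ge0.\tag{4}$$
We may assume that $\bar\sigma>0$. Discard the equations with $\sigma_f<\bar\sigma/2$; there are at most $4q_1(x)/\bar\sigma^2$ of them. For every other equation $f$, independently pick a local solution $a$ with probability $x_{(f,a)}/\sigma_f$. The expected number of ordered pairs of conflicting picks is at most $4q_2(x)/\bar\sigma^2$. Fix an outcome with at most this many pairs, and discard every equation involved in one. Each such equation is the first member of some pair, so at most $4q(x)/\bar\sigma^2$ equations have been discarded in total.

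The remaining picks agree with each other, and so extend to an assignment of all the unknowns. Summing the shares gives a truth assignment which satisfies every clause that has kept all its equations. By Lemma 3.3 we get $\gamma m\le4q(x)/\bar\sigma^2$. It follows that
$$\|x\|^2\le\sum_f\sigma_f^2=q_1(x)+30m\bar\sigma^2\le\Big(1+\frac{120}\gamma\Big)q(x),$$
which proves (4).

Thus $W_0=Q-\frac\gamma{121}I$ is copositive, and $\langle W_0,X\rangle=-\gamma/121$. It remains to bound its spectral norm. The absolute row sums of the matrix of $q_1$ are at most $2\cdot2^{26}$. An equation has unknowns in common with at most $90\Delta$ equations, so the row sums of the matrix of $q_2$ are at most $90\Delta\cdot2^{26}$. Hence $\|W_0\|_2\le\Lambda:=2^{26}(90\Delta+3)$. We take $W=W_0/\Lambda$ and $\eta=\gamma/(121\Lambda)$. □

We next add $X$ to a rational approximation of the centre from Theorem 4.3.

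**Lemma 5.3.** *Let $n\ge d$, $\rho>0$ and $1/\sqrt2\le\beta\le1$, and suppose that $\omega:=1-(1+\beta)n\rho\ge0$. Then*
$$Y=\rho(I+\beta E)+\omega\,(X\oplus0)\in\mathcal S^n$$
*has trace one, and the following hold.*

1. *If $\varphi$ is satisfiable then $Y\in\mathrm S(\mathcal C^*,-\rho)$.*
2. *If $\varphi$ is unsatisfiable and $0<\delta\sqrt d<\omega\eta-2\rho d$, then $Y\notin\mathrm S(\mathcal C^*,\delta)$.*

*Proof.* The trace is one by the choice of $\omega$.

1. By Lemma 5.1, $Y$ is the sum of $\rho(I+\frac1{\sqrt2}E)$ and a completely positive matrix. The claim follows from Theorem 4.3.

2. Take $W$ from Lemma 5.2. As $\|W\|_2\le1$, we have $\|W\|\le\sqrt d$, $\operatorname{tr}W\le d$ and $e^{\mathsf T}We\le d$. Therefore
$$\langle W\oplus0,Y\rangle\le2\rho d-\omega\eta<-\delta\sqrt d\le-\delta\|W\oplus0\|,$$
and (2) applies. □

We can now prove our main result.

**Theorem 5.4.** *Consider WMEM for $\mathcal C^*$ on matrices of order $n\ge2$ and trace one.*

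1. *If $1/\delta<\tau n$, then assertion 2 is correct for every input.*
2. *Let $\varepsilon>0$, and let $\delta(n)$ be a tolerance function with $1/\delta(n)\ge\tau n+n^\varepsilon$ for all large $n$. Then the problem with $\delta=\delta(n)$ is $\mathcal{NP}$-hard under many-one reductions.*

*In particular, for rational $\theta>0$, the problem with $\delta=\theta/n$ is $\mathcal{NP}$-hard if $\theta<2-\sqrt2$ and trivial if $\theta>2-\sqrt2$.*

*Proof.* The first part is immediate from Theorem 4.3.

For the second, apply Lemma 3.3 to a 3SAT formula and construct $X$. Choose $n\ge d$, polynomially bounded in $d$, such that the assumption on $\delta(n)$ applies and $(n^\varepsilon-1)\eta>3d$. In Lemma 5.3 take $\rho=\delta=\delta(n)$ and $\beta=\lceil n/\sqrt2\,\rceil/n$. Then $(1+\beta)n\le\tau n+1$, so that $\omega\ge\delta(n^\varepsilon-1)$ and
$$\omega\eta-2\rho d>\delta d\ge\delta\sqrt d .$$
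Hence $Y\in\mathrm S(\mathcal C^*,-\delta)$ if the formula is satisfiable, and $Y\notin\mathrm S(\mathcal C^*,\delta)$ if it is not. The matrix $Y$ is rational and computable in polynomial time. □

Applying Lemmas 5.1 and 5.2 to the integer matrix $2^{52}\cdot30m\,X$ also gives the following.

**Corollary 5.5.** *Strong membership of $\mathcal C^*$ is $\mathcal{NP}$-hard under many-one reductions, even for integer matrices whose entries are bounded by an absolute constant.*

## 6 One-Sided Tolerances

We now turn to OMEM. Let $B=\{x\in\mathbb R^n\mid x\ge0,\ \|x\|\le1\}$.

**Lemma 6.1.** *Given $W\in\mathcal S^n$ with $\|W\|\le1$ and $\alpha\in(0,1)$, one can find $x\in B\cap\frac\alpha n\mathbb Z^n$ with*
$$x^{\mathsf T}Wx\ge\max_{z\in B}z^{\mathsf T}Wz-8\alpha$$
*in time $2^{O(\alpha^{-2})}L^{O(1)}$.*

*Proof.* Compute a sufficiently accurate eigendecomposition of $W$ in polynomial time, and shrink it slightly. This gives rational numbers $\lambda_i$ and rational vectors $u_i$ with
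$$\sum_i\lambda_i^2\le1,\qquad\sum_iu_iu_i^{\mathsf T}\preceq I,\qquad\Big\|W-\sum_i\lambda_iu_iu_i^{\mathsf T}\Big\|\le\alpha .$$
Let $F(x)$ be the sum $\sum_i\lambda_i(u_i^{\mathsf T}x)^2$ without the terms for which $0\le\lambda_i\le\alpha$. Then $|F(x)-x^{\mathsf T}Wx|\le2\alpha$ on $B$.

Put $J=\{i\mid\lambda_i>\alpha\}$ and $k=|J|$. For every $y\in\mathbb R^J$, the function
$$F_y(x)=F(x)-\sum_{i\in J}\lambda_i(u_i^{\mathsf T}x-y_i)^2$$
is concave and at most $F(x)$. For $i\in J$ let $t_i=\lambda_i/\alpha>1$ and $q_i=\lceil\sqrt{kt_i}\,\rceil$, and define
$$\mathcal Y=\{y\in\mathbb R^J\mid\|y\|\le1,\ q_iy_i\in\mathbb Z\text{ for all }i\in J\}.$$
If $J$ is empty, this set is a single point. Given $x\in B$, round each $u_i^{\mathsf T}x$ towards zero to a multiple of $1/q_i$. This produces $y\in\mathcal Y$ with
$$F(x)-F_y(x)\le\sum_{i\in J}\lambda_i/q_i^2\le\alpha.\tag{5}$$

To count $\mathcal Y$, we bound its indicator on the grid by $\exp(k-k\|y\|^2)$. Using $\sum_{z\in\mathbb Z}\exp(-az^2)\le1+\sqrt{\pi/a}$ and $q_i\le2\sqrt{kt_i}$, we obtain
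$$|\mathcal Y|\le\exp(k)\prod_{i\in J}\Big(1+q_i\sqrt{\pi/k}\Big)\le\prod_{i\in J}13\sqrt{t_i}\le\prod_{i\in J}\exp(3t_i^2)\le\exp(3/\alpha^2).$$
The set can be listed coordinate by coordinate, since any partial grid vector of norm at most one extends by zeros.

For each $y\in\mathcal Y$, use convex programming to find a rational point of $B$ maximising $F_y$ to within $\alpha$. Let $\hat x$ be the point which gives the largest value overall. By (5) we have $F(\hat x)\ge\max_BF-2\alpha$, so $\hat x^{\mathsf T}W\hat x$ is within $6\alpha$ of the optimum. Finally, round the coordinates of $\hat x$ down to multiples of $\alpha/n$. The point stays in $B$ and moves by at most $\alpha$, which costs at most $2\alpha$. □

For small tolerances we enumerate faces instead. We state this step in a form which will also serve in Section 7. For $V\in\mathbb Q^{n\times r}$ of rank $r$, let $\mathcal C_V^*\subseteq\mathcal S^r$ be the convex cone generated by the matrices $uu^{\mathsf T}$ with $Vu\ge0$. The factors in a completely positive decomposition of $VMV^{\mathsf T}$ lie in the range of $V$, so
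$$M\in\mathcal C_V^*\iff VMV^{\mathsf T}\in\mathcal C^*.\tag{6}$$
In particular $\mathcal C_V^*$ is closed.

**Lemma 6.2.** *Given $V$, $M\in\mathcal S^r$ and $\delta>0$, OMEM for $\mathcal C_V^*$ can be solved in time $\min\{2^n,(n+2)^r\}\,L^{O(1)}$.*

*Proof.* Let $P$ be the polytope $\{u\mid Vu\ge0,\ e^{\mathsf T}Vu\le1\}$, and let $K=\operatorname{conv}\{uu^{\mathsf T}\mid u\in P\}\subseteq\mathcal C_V^*$. Put $\sigma=\max\{1,e^{\mathsf T}VMV^{\mathsf T}e\}$. Scaling the generators so that $e^{\mathsf T}Vu=1$ shows that $M\in\mathcal C_V^*$ if and only if $M/\sigma\in K$.

Linear optimisation over $K$ amounts to maximising a quadratic form over $P$. Take a maximiser lying in a face of the least possible dimension. It is in the relative interior of that face, and so is stationary on its affine hull. It is the only stationary point there. Otherwise the form would be constant on a line through it in this affine hull, and the line would meet a smaller face.

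We can therefore optimise exactly as follows. For each set of at most $r$ of the $n+1$ constraints, set them to equality and solve the linear stationarity conditions. Among the points which are uniquely determined and feasible, keep the best. There are at most $\min\{2^{n+1},(n+2)^r\}$ sets to try.

Use the upper triangular entries as coordinates on $\mathcal S^r$. Let $\alpha=\delta/(2r\sigma)$ and $K'=K+[-\alpha,\alpha]^{r(r+1)/2}$. We can also optimise exactly over $K'$. This body contains the ball of radius $\alpha$ about the origin, and by Cramer's rule it lies in a ball whose radius has polynomial encoding length.

Apply Lemma 3.4 to $K'$ and $M/\sigma$ with tolerance $\alpha$. Assertion 2 implies $M/\sigma\notin K$, and hence $M\notin\mathcal C_V^*$. Assertion 1 implies that $M/\sigma$ is entrywise within $2\alpha$ of a matrix in $K$, and hence $M\in\mathrm S(\mathcal C_V^*,\delta)$. □

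**Theorem 6.3.** *Consider OMEM for $\mathcal C^*$ on matrices of order $n$ and trace one, and fix $\varepsilon\in(0,1)$.*

1. *The problem can be solved in time $2^{O(\min\{n,\delta^{-2}\})}L^{O(1)}$. This is polynomial when $\delta=\Omega(1/\sqrt{\log n})$.*
2. *It is $\mathcal{NP}$-hard under many-one reductions for every tolerance function $\delta(n)\le n^{-\varepsilon}$.*
3. *Under Hypothesis 3.6, it cannot be solved in time $2^{O(\kappa^{1-\varepsilon})}L^{O(1)}$, even with $\kappa=\max\{n,\delta^{-2}\}$.*

*Proof.* For part 1, Lemma 6.2 with $V=I$ gives the bound $2^nL^{O(1)}$. For the other bound, note that a completely positive matrix of trace one is a convex combination of matrices $xx^{\mathsf T}$ with $x\in B$. We may thus reject $Y$ if $\|Y\|>1$. Otherwise we may accept it if $\delta\ge1$.

In the remaining case put $T=\lceil8/\delta^2\rceil$ and $D_0=0$. For $t=0,\dots,T-1$, apply Lemma 6.1 to $W_t=D_t/(\delta T)$ with $\alpha=\delta/32$, obtaining $x_t$. If $\langle W_t,Y-x_tx_t^{\mathsf T}\rangle>\delta/4$, then $\langle W_t,Y\rangle>\max_{z\in B}z^{\mathsf T}W_tz$, and we assert that $Y\notin\mathcal C^*$. Otherwise we set $D_{t+1}=D_t+Y-x_tx_t^{\mathsf T}$, and then
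$$\|D_{t+1}\|^2\le\|D_t\|^2+\tfrac12\delta^2T+4\le\|D_t\|^2+\delta^2T .$$
By induction $\|D_t\|\le\delta T$ for all $t\le T$, so every use of Lemma 6.1 is valid. If all $T$ steps are completed, then
$$\Big\|Y-\frac1T\sum_{t<T}x_tx_t^{\mathsf T}\Big\|=\frac{\|D_T\|}T\le\delta,$$
and we assert that $Y\in\mathrm S(\mathcal C^*,\delta)$.

For parts 2 and 3, use Lemma 5.3 with $n\ge16d/\eta$, $\rho=1/(2n)$ and $\beta=3/4$. Then $\omega=1/8$ and $\omega\eta-2\rho d\ge\eta/16$. We therefore have a many-one reduction whenever $\delta<\eta/(16\sqrt d)$.

In part 2 this condition holds for some $n$ polynomial in $d$. In part 3 we take $n=\lceil16/\eta\rceil d$ and $\delta=\eta/(17\lceil\sqrt d\,\rceil)$. Then $\kappa=O(d)\le\ell^{1+o(1)}$, where $\ell$ is the number of clauses of the original formula. The stated running time would thus contradict Hypothesis 3.6. □

## 7 Matrices of Low Rank

For strong membership we reduce from the partition problem. This asks, for nonnegative integers $w_1,\dots,w_m$, whether $\sum_j\sigma_jw_j=0$ for some $\sigma\in\{\pm1\}^m$. We store many signs in a single point of a circle, a device used for norm maximisation by Knauer, König and Werner (2015) [18].

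**Lemma 7.1.** *Given a partition instance with $m=kh$ numbers, one can construct in time $2^{O(h)}L^{O(1)}$ a rational symmetric matrix of rank at most $3k+2$ which is completely positive if and only if the instance has a solution.*

*Proof.* Assign distinct rational points $p(\xi)$ of the unit circle to the vectors $\xi\in\{\pm1\}^h$, in such a way that $p(-\xi)=-p(\xi)$. For example, use the points $\pm(1-j^2,2j)/(1+j^2)$ with $1\le j\le2^{h-1}$.

Split the numbers into $k$ blocks $w^{(i)}\in\mathbb Z^h$, and split sign vectors $\sigma$ in the same way. Put
$$z_i(\sigma)=\big(p(\sigma^{(i)}),\ \langle w^{(i)},\sigma^{(i)}\rangle\big)\in\mathbb Q^3,\qquad z(\sigma)=(z_1(\sigma),\dots,z_k(\sigma)).$$
Note that $z(-\sigma)=-z(\sigma)$. Let $P_i\subseteq\mathbb R^3$ be the convex hull of the $2^h$ values of $z_i(\sigma)$. For $z=(z_1,\dots,z_k)$, let $\Omega(z)$ be the sum of the third coordinates of the $z_i$. Consider the nonempty polytope
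$$R=\Big\{(g,z)\ \Big|\ 0\le g\le1,\ \ z_i\in P_i\text{ for all }i,\ \ |\Omega(z)|\le(1-g)\sum_jw_j\Big\}.$$
As the $P_i$ lie in $\mathbb R^3$, linear inequalities for $R$ can be computed in the stated time. Homogenising them gives a matrix $V$ for which $\{u\mid Vu\ge0\}$ is the cone generated by $\{1\}\times R$. This cone is pointed, so $V$ has full column rank $3k+2$.

Let $\sigma$ be uniformly random and put $\Sigma=\mathbb E[z(\sigma)z(\sigma)^{\mathsf T}]$. The vectors $z_i(\sigma)$ are independent with mean zero, so $\Sigma$ is block diagonal and can also be computed in the stated time. With $\zeta=2^{1-m}$, let
$$M=\begin{pmatrix}1&\zeta&0\\ \zeta&\zeta&0\\0&0&\Sigma\end{pmatrix}.$$
We output $VMV^{\mathsf T}$. By (6), it remains to show that $M\in\mathcal C_V^*$ exactly when the instance has a solution.

Suppose that $\sigma^*$ is a solution. Put $g(\sigma)=1$ for $\sigma=\pm\sigma^*$ and $g(\sigma)=0$ otherwise. Then $u=(1,g(\sigma),z(\sigma))$ always lies in $\{1\}\times R$, and $\mathbb E[uu^{\mathsf T}]=M$.

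Conversely, suppose that $M\in\mathcal C_V^*$. Since $M_{11}=1$, we have $M=\mathbb E[uu^{\mathsf T}]$ for a finitely supported random vector $u=(1,g,z)$ in $\{1\}\times R$. The first two coordinates of $z_i$ form a point of the unit disc, and by the choice of $\Sigma$ its expected squared norm is one. This point therefore always lies on the circle. The disc is strictly convex and the $p(\xi)$ are distinct, so $z_i$ is always one of the $2^h$ points defining $P_i$. Thus $z$ always has the form $z(\sigma)$.

Furthermore $\mathbb E[g(1-g)]=0$ and $\mathbb E[g]>0$, so $g=1$ in some outcome. In that outcome $\Omega(z(\sigma))=0$, and $\sigma$ is a solution. □

**Theorem 7.2.** *Consider strong membership of $\mathcal C^*$ for matrices of order $n$ and rank $r\ge1$.*

1. *The problem can be solved in time $2^{O(r^3)}n^rL^{O(1)}$.*
2. *Under Hypothesis 3.6, there are no constants $a\ge1$ and $\varepsilon\in(0,1)$ for which it can be solved in time $2^{O(r^a)}L^{O(r^{1-\varepsilon})}$.*

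*Proof.* For part 1, let $V$ consist of $r$ linearly independent columns of the input, and write the input as $VMV^{\mathsf T}$ with $M\in\mathcal S^r$ rational. By (6) we must decide whether $M\in\mathcal C_V^*$.

By Carathéodory's theorem, the point of $\mathcal C_V^*$ nearest to $M$ is a sum of $r(r+1)/2$ matrices $u_ju_j^{\mathsf T}$ with $Vu_j\ge0$. By the same theorem, each $u_j$ is a nonnegative combination of $r$ vertices of the polytope $P$ from Lemma 6.2, with repetitions allowed. These vertices have polynomial encoding length.

Fix these vertices, and replace their coefficients by squares of real variables. Every choice of the variables gives a point of $\mathcal C_V^*$, and some choice gives the nearest point. The squared distance from $M$ to $\mathcal C_V^*$ is thus the minimum of a rational polynomial of degree at most $8$, in $O(r^3)$ variables and of encoding length $L^{O(1)}$. The algorithm does not need to find this polynomial.

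By Lemma 3.5 there is an absolute integer constant $c$ such that the distance is either zero or greater than $2^{-b}$, where $b=2^{cr^3}L^c$. Lemma 6.2 with $\delta=2^{-b}$ therefore decides membership in the stated time.

For part 2, the standard reduction from 3SAT through subset sum [6, Section 34.5.5] turns a formula with $\ell$ clauses into a partition instance with $m=\Theta(\ell)$ numbers of $O(\ell)$ bits. Take $k=\lceil m^{1/(2a)}\rceil$, and pad the instance with zeros until its length is divisible by $k$. Lemma 7.1 produces, in time $2^{O(m/k)}$, a matrix of rank $O(k)$. The supposed algorithm would decide this instance in time
$$2^{O(k^a)}\,2^{O(m/k^{\varepsilon})}=2^{O(\ell^{1-\varepsilon/(2a)})},$$
contrary to Hypothesis 3.6. □

Theorem 5.4 leaves open the narrow range $0\le1/\delta-\tau n\le n^{o(1)}$. It would be interesting to know whether weak membership is fixed-parameter tractable in the quantity $1/\delta-\tau n$. Our results do not settle the question, raised in [7], of whether strong membership of $\mathcal C^*$ belongs to $\mathcal{NP}$.
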